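# How Much Selection Bias Can a Counterfactual GAN Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

SCIGAN trains a generator of dose-response curves against a discriminator that must find the factual outcome among $n$ sampled points. Its guarantee requires the generator class to contain an exactly correct generator. We determine how far the guarantee extends without that requirement, by bounding the ratio between the error of the selected generator and the best error in the class. We work at population level, with an optimal discriminator and rank-preserving generators whose working densities are close to the truth in ratio.

For propensities between $\lambda\le1/2$ and $\Lambda\ge2$, the worst-case ratio of SCIGAN has order $\Lambda/\lambda$ for every $n$, which is no better than unweighted regression. The best game whose loss and sampler do not use the features or the propensity has worst-case ratio of order $1+\Lambda^2/(n+\Lambda)$, attained by an Itakura–Saito loss. With a known, bounded propensity, the optimal order is $1+\kappa/n$, where $\kappa\le\Lambda$ is the largest squared $L^2$ norm of the propensity. If the closeness condition is dropped, every game has worst-case ratio $\Omega(\Lambda)$.

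## 1 Introduction

In observational data, each patient tends to receive a dosage from a narrow range, while a dose-response estimate is judged over all dosages. Bica, Jordon and van der Schaar [1] address this selection bias with SCIGAN. Their Theorem 1 states that a global optimum of the SCIGAN game generates counterfactuals with the correct conditional marginals.

That statement does not separate SCIGAN from regression. With overlap, unlimited data and a correct model, least squares also recovers the dose-response function. At population level, selection bias matters when every candidate is somewhat wrong and the objective has to choose among them. The natural improvement of the theorem is therefore an inequality

$$\mathrm{Err}(\text{selected generator})\le A\cdot\inf_{G\in\mathcal G}\mathrm{Err}(G)$$

that holds for every class $\mathcal G$.

Regression gives two reference values for $A$, in mean integrated square error (MISE). If the propensity density lies in $[\lambda,\Lambda]$, the excess square loss lies between $\lambda\,\mathrm{MISE}$ and $\Lambda\,\mathrm{MISE}$, so least squares has $A\le\Lambda/\lambda$. Inverse-propensity weighting has $A=1$.

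We find the corresponding values for games in which an optimal discriminator looks for the factual point. Error is measured in integrated squared Hellinger distance, and generators are rank-preserving. The first three contributions concern generators with working densities close to the truth in ratio.

1. SCIGAN's worst-case factor is $\Theta(\Lambda/\lambda)$, however many dosages it samples.
2. Among games that use neither the features nor the propensity in their rules, order $\Lambda^2$ points are necessary and sufficient for a constant worst-case factor.
3. When a bounded propensity is known, order $\kappa$ points are necessary and sufficient, for each such propensity.
4. Without the closeness condition, no number of points brings the worst-case factor below order $\Lambda$.

For (2) and (3) we also obtain the leading constants, in limits specified below. Every lower bound is witnessed by a class of two generators. With Gaussian outcomes, the lower bounds in (1)–(3) also hold for MISE.

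## 2 Related work

GANITE [2] introduced the discriminator that locates the factual outcome, and [1] extended it to sampled dosages. The closest later work is by Tamano and Imaizumi [3]. They show that such games identify conditional marginals but not the joint law, and observe that the objectives differ from the causal risk. They then design a stratified Wasserstein method that targets this risk directly. DoubleGen [4] also debiases generative models by a different route. We quantify the discrepancy for the original game and for all changes to its loss and sampler. We know of no earlier bounds of this kind.

Importance weighting for misspecified models is studied in [5]. Amortila, Cao and Krishnamurthy [6] prove that least squares amplifies misspecification by a density ratio, and give a remedy under sup-norm misspecification. Optimal approximation factors for density estimation appear in [7].

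Several ingredients have precedents. Gaps in Bayes risk are multi-distribution divergences [8]. For one treatment, the form $\mathcal E$ in Appendix A.2 is the Dirichlet form of iterated sampling importance resampling, and our lower bound on it follows the Jensen argument of [9]. Zhao [10] tailors propensity losses to causal estimands, and contrastive losses are related to propensity weighting in [11]. Lemma 2 is a convex analogue of the diagonal bound for matrices of bounded factor width [12].

## 3 Problem formulation

We observe features $X$, an intervention $T$ and an outcome $Y=Y(T)$. We place the dosage intervals of the $k$ treatments end to end, so that $T\in[0,1]$ and each treatment occupies a *stratum* of length $1/k$. Lebesgue measure is then the weighting used by MISE in [1]. The propensity $e_x(t)$ is the density of $T$ given $X=x$, and

$$\kappa=\operatorname*{ess\,sup}_x\int e_x(t)^2\,dt .$$

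If $e\le\Lambda$, then $\kappa\le\Lambda$.

**Assumption 1 (Unconfoundedness and overlap).** The potential outcomes are independent of $T$ given $X$, and $e>0$ almost everywhere.

**Assumption 2 (Continuity).** The law of $X$ has no atoms. The distribution function $F_{x,t}$ of $Y(t)$ given $X=x$ is continuous and strictly increasing.

## 4 Counterfactual games

### 4.1 Counterfactual generator

A *rank-preserving* generator, as in structural distribution models [13], is given by continuous, strictly increasing working distribution functions $Q_{x,t}$:

$$G(x,s,y)(t)=Q_{x,t}^{-1}\big(Q_{x,s}(y)\big).$$

An example is $y+f(x,t)-f(x,s)$. Each curve passes through the factual point, so the supervised loss of [1] is zero.

Let $U=Q_{X,T}(Y)$, and let $p_{x,t}$ be its density on $(0,1)$ given $X=x,T=t$. This is the ratio of the true outcome density to the working density, on the rank scale. Every family of positive densities occurs: if $\Pi_{x,t}$ is the distribution function of $p_{x,t}$, take $Q_{x,t}=\Pi_{x,t}^{-1}\circ F_{x,t}$. The *true generator* has $p\equiv1$.

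Given $X=x$, the true and generated outcomes at $t$ are the images under $Q_{x,t}^{-1}$ of $p_{x,t}$ and of $\bar p_x=\int e_x(s)p_{x,s}\,ds$. The error in the marginals is therefore

$$\mathrm{Err}(G)=\mathbb E\int_0^1 H^2(p_{X,t},\bar p_X)\,dt,\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .$$

We define $\mathrm{MISE}(G)$ in the same way, using the squared difference of the two outcome means.

For $0<\eta\le1/2$, let $\mathcal G_\eta$ consist of the generators with $|p-1|\le\eta$. Let $\mathcal G_\infty$ consist of those for which $p$ is bounded above and away from zero.

### 4.2 Counterfactual discriminator

An *$n$-point game*, with $n\ge2$, has two parts.

- A **sampler** uses $(X,T)$ and fresh randomness to draw $S=(t_1,\dots,t_n)$ and an index $J$ with $t_J=T$.
- A **payoff** $\ell(a,J,X,S)$ rewards the discriminator's action $a$.

The discriminator is unrestricted. It sees $X$, $S$ and the curve on $S$, which is equivalent to seeing $(X,S,U)$. A game is *blind* if its sampler and payoff depend on neither $X$ nor the data distribution. Its optimal discriminator still depends on both.

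Put $\pi_j=\mathbb P(J=j\mid X,S)$ and $\Psi(z)=\sup_a\sum_jz_j\ell(a,j,X,S)$. Writing $p_j=p_{X,t_j}$, the optimal payoff exceeds its value at the true generator by

$$\Delta(G)=\mathbb E\,\phi_{X,S},\qquad \phi_{X,S}=\int_0^1\Psi\big(\pi_1p_1(u),\dots,\pi_np_n(u)\big)\,du-\Psi(\pi). \tag{1}$$

We consider games for which these quantities are measurable and finite on the class in question. The generator minimises $\Delta$.

SCIGAN is blind. Its sampler has $n_w$ positions per stratum, so $n=kn_w$. It puts $T$ at a random position of its stratum and fills the other positions independently and uniformly within their strata. Its payoff is

$$\ell(a,j)=\log a_j+\sum_{i\ne j}\log(1-a_i).$$

The outcomes in any one stratum reveal $U$. Hence the product of the optimal treatment and dosage discriminators is the full posterior $q_j\propto\pi_jp_j(U)$. For our generators, (1) thus describes both the hierarchical and the single discriminator of [1].

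### 4.3 Approximation factor

For a given game and data distribution, define

$$A_\eta=\sup\left\{\frac{\mathrm{Err}(G)}{\mathrm{Err}(G')}:\ G,G'\in\mathcal G_\eta,\ \Delta(G)\le\Delta(G'),\ \mathrm{Err}(G)>0\right\}.$$

This is the least $A$ for which the inequality of Section 1 holds for every minimiser over every subclass of $\mathcal G_\eta$. We define $A_\infty$ likewise.

Below, $C_\eta$ denotes a constant that depends only on $\eta$, is bounded on $(0,1/2]$, and tends to $1$ as $\eta\to0$. Its value may change between occurrences.

### 4.4 Theoretical analysis

Theorems 1–3 hold for every $\eta\in(0,1/2]$. All proofs are in Appendix A.

**Theorem 1 (SCIGAN).** *Let $n_w\ge2$.*

*(a) If $0<\lambda\le e\le\Lambda$, then SCIGAN has $A_\eta\le30\,C_\eta\Lambda/\lambda$.*

*(b) For $0<\lambda\le1/2$ and $\Lambda\ge2$, there is a propensity with values in $\{\lambda,\Lambda\}$ on which $A_\eta\ge\Lambda/(12\lambda)$ for every $n_w$.*

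*(c) If $\operatorname{ess\,inf}e=0$, then $A_\eta=\infty$.*

Changing the payoff removes the dependence on $\lambda$. The *Itakura–Saito game* keeps SCIGAN's sampler and uses

$$\ell(a,j)=-\frac1n\Big(\frac1{a_j}+\sum_{i=1}^n\log a_i\Big),\qquad a\in(0,\infty)^n. \tag{2}$$

Its optimal action is again the posterior $q$, so the hierarchical discriminator can be retained.

**Theorem 2 (Blind games).**

*(a) For each $\theta\in(0,1)$ there is a constant $B_\theta$ with the following property. For all $n\ge2$ and $\Lambda\ge1$, there is a propensity with $1/2\le e\le\Lambda$ on which every blind $n$-point game has*

$$A_\eta\ge(1-\theta)\frac{\Lambda^2}{n+B_\theta\Lambda}.$$

*(b) If $e\le\Lambda$ and $n_w\ge3$, the Itakura–Saito game has, for an absolute constant $C$,*

$$A_\eta\le C\Big(1+\frac{\Lambda^2}{n+\Lambda}\Big).$$

*If $k$ is fixed, $n/\Lambda\to\infty$ and $\Lambda^2/n\to\infty$, it has $A_\eta\le C_\eta(1+o(1))\Lambda^2/n$.*

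In the last regime, as $\eta\to0$, payoff (2) is worst-case optimal among all blind games, including the leading constant.

**Theorem 3 (Known propensity).** *For every bounded propensity, every $n$-point game has*

$$A_\eta\ge\frac{\kappa-1}{n-1}.$$

*Some $n$-point game, constructed from $e$, has*

$$A_\eta\le C_\eta\Big(1+\frac{(\sqrt\kappa+1)^2}{n-1}\Big).$$

The ratio of these bounds tends to one when $\kappa/n\to\infty$ and $\eta\to0$. In particular, for $n<\kappa$ no game reaches the factor one of weighted regression.

If outcomes are Gaussian with a common variance, all lower bounds in Theorems 1–3 remain true with MISE in place of Err.

The last theorem shows that some restriction on $p$ is needed in Theorems 2(b) and 3.

**Theorem 4 (Distant generators).** *On the propensity of Theorem 1(b), every $n$-point game has $A_\infty\ge\Lambda/1920$, for every $n$. For any $e\le\Lambda$, some two-point game constructed from $e$ has $A_\infty\le2(1+\Lambda)$.*

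## 5 Dosage selection bias

The results have a common explanation. Suppose that a constant fraction of patients receive dosages in a set $H$ of width about $1/\Lambda$. A generator carries each patient's rank to all other dosages. Errors of constant sign on $H$ therefore spread over the whole curve. Errors of alternating sign cancel outside $H$, and are about $\Lambda$ times less harmful.

A discriminator that sees $K$ points of $H$ can penalise the first kind at most about $K$ times as much as the second. If the propensity is known, the game can emphasise samples with $K=n-1$, which gives a factor near $\Lambda/n$. A blind game typically sees $K\approx n/\Lambda$ under uniform sampling. It could emphasise the rare samples with larger $K$, but its objective would then change too quickly with the width of $H$, which can vary between patients. This gives $\Lambda^2/n$.

The benchmark of [1] has Gaussian outcomes and draws dosages from $\mathrm{Beta}(\alpha,\beta_w)$. For every $\alpha>1$, this density vanishes at an endpoint. With atomless features, Theorem 1(c) gives SCIGAN an infinite factor under this assignment rule, in both Err and MISE. The Itakura–Saito game has finite $A_\eta$ whenever the Beta densities are uniformly bounded. These are worst-case statements over generator classes, so they do not conflict with the reported performance of particular networks.

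## 6 Conclusion

For rank-preserving generators near the truth, SCIGAN's guarantee extends to misspecified classes with worst-case factor $\Theta(\Lambda/\lambda)$. A constant factor requires a different game, with order $\Lambda^2$ points if it is blind and order $\kappa$ points if the propensity is known.

Our analysis is at population level and assumes no smoothness of the propensity or of the generator's error. It does not cover restricted critics, such as Wasserstein critics. Payoff (2) is unbounded, and we have not analysed its sampling variance.

## Broader Impact

Success against a counterfactual discriminator can be mistaken for evidence that selection bias has been corrected. Our examples show that the game can prefer a generator that is much worse at rarely prescribed dosages. Predictions at those dosages need separate validation.

## A Proofs of Theoretical Results

### A.1 Two lemmas

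The function $\Psi$ is convex and positively homogeneous. Hence $\phi_{x,S}$ is convex in $(p_1,\dots,p_n)$ and vanishes when these densities coincide. By Jensen's inequality it is nonnegative, and it cannot increase when one Markov kernel is applied to all the densities.

For a function $v$ of $t$, let $\|v\|$ be its norm in $L^2[0,1]$, and set

$$\bar v=\int e_xv,\qquad M_x(v)=\|v-\bar v\|^2,\qquad \mathcal M(G)=\mathbb E\int_0^1 M_X\big(p_{X,\cdot}(u)\big)\,du.$$

Since $(\sqrt p-\sqrt q)^2=(p-q)^2/(\sqrt p+\sqrt q)^2$, on $\mathcal G_\eta$ we have

$$\frac{\mathcal M(G)}{4(1+\eta)}\le\mathrm{Err}(G)\le\frac{\mathcal M(G)}{4(1-\eta)}. \tag{3}$$

We write $f\approx_\eta g$ for $g/C_\eta\le f\le C_\eta g$.

Let $\psi(u)=2u-1$, so that $\int\psi=0$ and $\int\psi^2=1/3$. For a small bounded function $v(x,t)$, let $G_v$ be the generator with $p_{x,t}=1+v(x,t)\psi$. We write $\Delta(v)$ and $\phi_{x,S}(v)$ for its values in (1).

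**Lemma 1.** *(i) If $c\,\mathrm{Err}\le\Delta\le C\,\mathrm{Err}$ on a class, with $c>0$, then the factor of that class is at most $C/c$.*

*(ii) If $A_\eta<A'<\infty$, there are $c,\varepsilon_0>0$ such that, whenever $\|v\|_\infty\le\varepsilon_0$ and $\mathbb EM_X(v)>0$,*

$$c\,\mathbb EM_X(v)\le\Delta(v)\le A'c\,\mathbb EM_X(v). \tag{4}$$

*For Gaussian outcomes with a common variance, (ii) also holds for the MISE factor.*

*Proof.* Part (i) is immediate.

For (ii), a generator with positive error must have $\Delta>0$, since otherwise comparison with the true generator gives $A_\eta=\infty$. Let $R=\Delta/\mathrm{Err}$, and take $G_v,G_{v'}\in\mathcal G_\eta$ with positive errors.

Both $\Delta$ and Err are integrals over $x$. Lyapunov's theorem says that the range of a finite atomless vector measure is convex. By setting $v$ to zero outside a suitable set of features, we can therefore multiply both quantities by any common number in $(0,1]$.

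Use this to make the two values of $\Delta$ equal. The ratio of the errors becomes $R(G_{v'})/R(G_v)$, which is thus at most $A_\eta$. So $\inf R>0$ and $\sup R\le A_\eta\inf R$ over these generators. By (3), $\mathrm{Err}(G_v)=(1+o(1))\mathbb EM_X(v)/12$ uniformly as $\|v\|_\infty\to0$. This proves (4).

For outcomes $\mathcal N(\mu(x,t),\sigma^2)$, let $\Phi$ be the standard normal distribution function. The error in the mean at $(x,t)$ is

$$(\bar v-v)\,\sigma\int_0^1\Phi^{-1}\big(u-vu(1-u)\big)\psi(u)\,du,\qquad v=v(x,t).$$

By dominated convergence, the integral tends to $\int\Phi^{-1}\psi>0$ as $v\to0$. So $\mathrm{MISE}(G_v)$ is also asymptotic to a positive constant times $\mathbb EM_X(v)$, and the same argument applies. ∎

The lower bounds in Theorems 1–3 use the error only through (4). This gives their MISE versions.

**Lemma 2.** *Divide $[0,1]$ into $N$ equal cells. Let $v^{(i)}$ equal $v$ on cell $i$ and zero elsewhere. For $b\ge1$ and $\|v\|_\infty$ small enough in terms of $b$ and $n$,*

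$$\phi_{x,S}(v)\le\frac1b\sum_i\phi_{x,S}\big(bv^{(i)}\big) \tag{5}$$

*in each of the following cases:*

*(i) the points of $S$ at which $v\ne0$ occupy at most $b$ cells;*

*(ii) $v\ge0$ and $b>n-1$.*

*Moreover, if $e\le\Lambda$, then $M_x(v^{(i)})\le(1+\Lambda/\sqrt N)^2\|v^{(i)}\|^2$.*

*Proof.* In case (i), the restriction of $v$ to $S$ is a convex combination of zero and the relevant functions $bv^{(i)}$, each with weight $1/b$. Apply convexity and nonnegativity.

In case (ii), unless (i) applies, the $n$ points lie in distinct cells and $m=\min_jv(t_j)>0$. Give the function $bv^{(i)}$ of the cell containing $t_j$ the weight

$$\frac{v(t_j)-m}{b\,v(t_j)}\le\frac1b .$$

One of these weights is zero, so the remaining weight $w_0$ is at least $1-(n-1)/b>0$. Give it to the constant function $m/w_0$, at which $\phi$ vanishes. This combination equals $v$ on $S$, and (5) follows.

The last claim follows from $|\int e_xv^{(i)}|\le\Lambda N^{-1/2}\|v^{(i)}\|$ and the triangle inequality. ∎

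### A.2 Proof of Theorem 1

Fix $x$. Write $e_j=e_x(t_j)$, $v_j=v(t_j)$, $Z=\sum_je_j$ and $v_\pi=\sum_j\pi_jv_j$. Let $\nu$ be the law under which the $n$ points are independent and uniform in their strata. SCIGAN's sampler has

$$\mathbb P(J=j,\ S\in dS)=\frac{e_j}{n}\,\nu(dS),\qquad \pi_j=\frac{e_j}{Z}.$$

With $\mathrm{kl}$ the binary relative entropy, $\Delta=\mathbb E\sum_j\mathrm{kl}(q_j\|\pi_j)$, where $q_j=\pi_jp_j/p_\pi$. On $\mathcal G_\eta$ we have $q_j\approx_\eta\pi_j$ and $1-q_j\approx_\eta1-\pi_j$. Taylor's theorem gives

$$\phi_{x,S}\approx_\eta\frac12\int\sum_j\frac{\pi_j(p_j-p_\pi)^2}{1-\pi_j}\,du. \tag{6}$$

The sum lies between $\mathrm{Var}_\pi(p)$ and $3\mathrm{Var}_\pi(p)$. Indeed, the terms with $\pi_j\le1/2$ total at most $2\mathrm{Var}_\pi(p)$. There is at most one other term. It is at most $\mathrm{Var}_\pi(p)$, by Cauchy–Schwarz applied to $\pi_j(p_j-p_\pi)=\mathrm{Cov}_\pi(\mathbf 1_j,p)$.

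Up to this factor of 3, it suffices to compare $M=M_x$ with

$$\mathcal E(v)=\mathbb E\,\mathrm{Var}_\pi(v)=\frac1{2n}\sum_{i\ne j}\mathbb E_\nu\frac{e_ie_j(v_i-v_j)^2}{Z}.$$

We always have $\mathcal E(v)\le\mathbb Ev(T)^2=\int ev^2$.

**(a)** Both forms ignore additive constants, so assume $\bar v=0$. Then $\mathcal E\le\Lambda M$. Using $(v_i-v_j)^2\le2v_i^2+2v_j^2$ and $e_i\le Z$, we also get

$$\mathcal E\le\frac2n\sum_i\mathbb E_\nu\big[v_i^2(Z-e_i)\big]\le2nM.$$

In the other direction, Jensen's inequality gives $\mathbb E_\nu[1/Z\mid t_i,t_j]\ge1/(2\Lambda+n)$. Since $n_w\ge2$, every $g\ge0$ satisfies $\sum_{i\ne j}\mathbb E_\nu g(t_i,t_j)\ge\frac{n^2}{2}\iint g$. Therefore

$$\mathcal E\ge\frac{n}{2(2\Lambda+n)}\int ev^2\ge\frac{n\lambda}{2(2\Lambda+n)}M .$$

The ratio of the upper and lower constants is

$$\frac{2(2\Lambda+n)\min(\Lambda,2n)}{n\lambda}\le\frac{10\Lambda}{\lambda}.$$

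Apply these bounds to $v=p_{x,\cdot}(u)$, integrate, and use (3), (6) and Lemma 1(i).

**(b)** Let $H$ occupy a fraction $\omega=(1-\lambda)/(\Lambda-\lambda)$ of each stratum. Put $e=\Lambda$ on $H$ and $e=\lambda$ elsewhere. Then $\int e=1$ and $1/2\le\Lambda\omega\le1$.

Let $v=\mathbf 1_H$. Let $v'$ equal $1$ and $-1$ on two halves of $H$ within each stratum, and zero outside $H$. Under $\nu$, the triples $(e_j,v_j,v_j')$ are i.i.d. Set $\beta=\mathbb E_\nu(\Lambda+\lambda+\sum_{j\ge3}e_j)^{-1}$. Then

$$\mathcal E(v)=(n-1)\beta\,\omega(1-\omega)\Lambda\lambda,\qquad M(v)\ge(1-\omega)(\Lambda\omega)^2,$$

so $\mathcal E(v)/M(v)\le2(n-1)\beta\lambda$.

We have $M(v')=\omega$, and $\mathbb E_\nu[1/Z\mid t_1,t_2]\ge\beta/2$. Counting pairs with two points and with one point in $H$ gives

$$\mathcal E(v')\ge\frac{(n-1)\beta}{4}\big(2\omega^2\Lambda^2+2\omega(1-\omega)\Lambda\lambda\big)=\frac{(n-1)\beta\Lambda}{2}\,\omega .$$

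The two values of $\mathcal E/M$ differ by a factor of at least $\Lambda/(4\lambda)$. Apply (4) and (6) to $\varepsilon v$ and $\varepsilon v'$, and let $\varepsilon\to0$. Every finite $A'>A_\eta$ is then at least $\Lambda/(12\lambda)$.

**(c)** Let $v=\mathbf 1\{e\le\delta\}$ with $0<\delta<1$. Then $\mathcal E(v)\le\delta\|v\|^2$, and $M(v)\ge(1-\delta)^2\|v\|^2$ because $\bar v\le\delta$. As $\delta\to0$, this contradicts the first inequality of (4) for $\varepsilon v$. ∎

### A.3 Proof of Theorem 2(a)

We prove the bound $(1-O(\theta))\Lambda^2/(n+32\theta^{-3}\Lambda)$ for $\theta\le1/10$, with absolute constants in $O(\cdot)$. Rescaling $\theta$ gives the statement. Since $A_\eta\ge1$, we may assume $\Lambda\ge1/\theta$.

**The propensity.** Take $N$ cells, with $N$ large in terms of $n,\Lambda,\theta$. Put

$$\omega_0=\frac1{4\Lambda-3},\qquad h_0=\lceil N\omega_0\rceil,\qquad h_1=h_0+\lceil\theta h_0\rceil .$$

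For $h_0\le h\le h_1$, the fraction $\omega=h/N$ satisfies $\omega_0\le\omega\le(1+2\theta)\omega_0\le\theta$.

For a union $H$ of $h$ cells, let $\tilde e_H$ equal $\Lambda$ on $H$ and $3/4$ elsewhere. Its integral is

$$z_h=\frac34+\frac{\omega}{4\omega_0}\in[1,1+\theta/2].$$

Split the feature space into sets of positive probability, one for each such $H$ with $h_0\le h\le h_1$. On the set for $H$, use the propensity $\tilde e_H/z_h\in[1/2,\Lambda]$.

Fix a blind game and a finite $A'>A_\eta$. Let $\Delta_H$ and $M_H$ be the quantities conditional on the feature set for $H$. Applying (4) to perturbations supported on that set gives

$$cM_H\le\Delta_H\le A'cM_H,$$

with the same $c$ for every $H$. Fix $\varepsilon>0$ so small that this and Lemma 2 apply at amplitudes up to $n\varepsilon$.

**Using blindness.** Let $\nu_0(dS)\pi_j^0(S)$ be the law of $(S,J)$ when $T$ is uniform. Under propensity $e$, this law is multiplied by $e(t_j)$. By homogeneity of $\Psi$,

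$$z_h\Delta_H(v)=\int\tilde\phi_{H,S}(v)\,\nu_0(dS),$$

where $\tilde\phi_{H,S}$ is given by (1) with $\pi_j$ replaced by $\pi_j^0\tilde e_H(t_j)$. It is a positive multiple of $\phi$, so Lemma 2 applies to it.

The value $\tilde\phi_{H,S}(\varepsilon\mathbf 1_H)$ depends on $H$ only through which of the cells met by $S$ belong to $H$. Let $f(h)$ be the average of $z_h\Delta_H(\varepsilon\mathbf 1_H)$ over all $H$ with $h$ cells. Group its terms by the number $r$ of cells met by $S$, and the number $K$ of those in $H$:

$$f(h)=\sum_{K=1}^nf_K(h),\qquad f_K(h)=\sum_{r=K}^n\alpha_{r,K}\frac{(h)_K(N-h)_{r-K}}{(N)_r}. \tag{7}$$

Here $(h)_K$ is a falling factorial, and the coefficients $\alpha_{r,K}\ge0$ do not depend on $h$. The terms with $K=0$ vanish.

**Three estimates.** First, $M_H(\mathbf 1_H)\ge(1-\omega)(\Lambda\omega/z_h)^2$. Hence

$$f(h)\ge f_*:=c\,\varepsilon^2\Lambda^2\omega_0^2\,\frac{1-\theta}{1+\theta}. \tag{8}$$

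Second, for $1\le b\le n$, apply Lemma 2(i) on the samples with $K\le b$. By nonnegativity, the right side of (5) may then be integrated over all samples. This gives

$$\sum_{K\le b}f_K(h)\le z_hA'c\,\varepsilon^2b\,\omega\Big(1+\frac{\Lambda}{\sqrt N}\Big)^2\le\gamma bf_*,\qquad \gamma=(1+O(\theta))\frac{A'}{\Lambda^2\omega_0}, \tag{9}$$

with $\gamma$ independent of $h$ and $b$. The bound $\gamma bf_*$ extends to all $b>0$, since $1\le K\le n$.

Third, passing from $h$ to $h+1\le h_1$ multiplies the $(r,K)$ term of (7) by

$$\frac{h+1}{h+1-K}\cdot\frac{N-h-r+K}{N-h}\ \ge\ \Big(1+\frac K{h+1}\Big)\Big(1-\frac n{N-h}\Big)\ \ge\ 1+\frac{K-K_0}{h+1}, \tag{10}$$

where $K_0=(1+5\theta)n\omega_0$. The last step uses $(h+1+K)/(N-h)\le(1+5\theta)\omega_0$, which holds for large $N$.

**Growth of the tail.** Put $b_0=(1-\theta)/\gamma$ and

$$g(h)=\frac1{f_*}\sum_{K>b_0}f_K(h).$$

By (8) and (9), $g(h)\ge\theta$. Let $\bar K(h)$ be the mean of $K$ over $K>b_0$, with weights proportional to $f_K(h)$. Then $b_0\le\bar K(h)\le n$, and (9) gives

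$$\bar K(h)\ge\int_0^\infty\Big(1-\frac{\gamma b}{g(h)}\Big)_+db=\frac{g(h)}{2\gamma}.$$

If $K_0>(1-\theta)b_0$, then $1/\gamma\le(1+O(\theta))n\omega_0$.

Otherwise $\bar K-K_0\ge\theta\bar K$, and (10) yields

$$g(h+1)\ge g(h)(1+y_h),\qquad y_h=\frac{\theta g(h)}{2\gamma h_1}\le\frac n{h_1}\le1 .$$

It follows that

$$\frac1{g(h)}-\frac1{g(h+1)}\ge\frac{y_h}{2g(h)}=\frac{\theta}{4\gamma h_1}.$$

Sum this over the $h_1-h_0\ge\theta h_1/2$ steps. We obtain $1/\theta\ge1/g(h_0)\ge\theta^2/(8\gamma)$, so $1/\gamma\le8\theta^{-3}$.

In both cases, $1/\gamma\le(1+O(\theta))n\omega_0+8\theta^{-3}$. Substituting $\gamma$ from (9) and using $1/\omega_0\le4\Lambda$ gives

$$A'\ge(1-O(\theta))\frac{\Lambda^2}{n+32\theta^{-3}\Lambda}.$$

Let $A'\downarrow A_\eta$. ∎

### A.4 Proof of Theorem 2(b)

We use the notation of Appendix A.2. For payoff (2), the maximiser in $\Psi(z)$ is $a=z/\sum_jz_j$. Substitution in (1) gives

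$$\phi_{x,S}=\frac1n\sum_j\mathrm{KL}(p_\pi\|p_j)\approx_\eta\frac1{2n}\sum_j\int(p_j-p_\pi)^2\,du .$$

By (3) and Lemma 1(i), it suffices to compare $M(v)$ with

$$\mathcal B(v)=\mathbb E\,\frac1n\sum_j(v_j-v_\pi)^2.$$

Assume $\bar v=0$, so that $M=\|v\|^2$ and $\mathbb Ev_\pi=\mathbb Ev(T)=0$.

**Lower bound.** Let $v_0=\int v$, $V=M-v_0^2$ and $v_S=\frac1n\sum_jv_j$. Then

$$\mathcal B=\frac1{2n^2}\sum_{i,j}\mathbb E(v_i-v_j)^2+\mathbb E(v_S-v_\pi)^2 .$$

Each ordered pair of strata contains at least $(n_w-1)(n_w-2)$ ordered pairs of distinct non-factual points. So the first term is at least $\rho V$, where $\rho=(1-1/n_w)(1-2/n_w)$. The second term is at least $(\mathbb Ev_S)^2$.

The mean of $v$ on any stratum has absolute value at most $\sqrt{kM}$. The factual point replaces one uniform point and has mean zero, so $|\mathbb Ev_S-v_0|\le\sqrt{kM}/n\le\sqrt M/n_w$. The triangle inequality in $\mathbb R^2$ now gives

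$$\mathcal B\ge\rho\big(V+(\mathbb Ev_S)^2\big)\ge\rho\,(1-1/n_w)^2M. \tag{11}$$

The last coefficient is at least $8/81$ and tends to one as $n_w\to\infty$.

**Upper bound.** We have $\mathbb E\frac1n\sum_jv_j^2\le(1+\Lambda/n)M$, so

$$\sqrt{\mathcal B}\le\sqrt{(1+\Lambda/n)M}+\sqrt{\mathbb Ev_\pi^2}. \tag{12}$$

Jensen's inequality gives $\mathbb Ev_\pi^2\le\Lambda M$. For a second bound, write

$$\mathbb Ev_\pi^2=\mathbb E_\nu\frac{(\sum_je_jv_j)^2}{nZ},$$

and fix $\theta\in[2/n_w,1)$.

Under $\nu$, the sum $\sum_je_jv_j$ has independent terms and total mean zero. Its second moment is therefore at most $n\Lambda^2M$. So the event $Z\ge(1-\theta)n$ contributes at most $\Lambda^2M/((1-\theta)n)$.

On the complement, use $(\sum_je_jv_j)^2/Z\le\sum_je_jv_j^2$ and the independence of $Z-e_j$ and $t_j$. The contribution is at most

$$\Lambda M\max_j\nu\big(Z-e_j<(1-\theta)n\big).$$

For independent nonnegative $\xi_i$, the probability that $\sum\xi_i$ falls at least $s$ below its mean is at most $\exp(-s^2/(2\sum\mathbb E\xi_i^2))$ [14]. Here $\mathbb E_\nu(Z-e_j)\ge n-k\ge(1-\theta/2)n$ and $\sum_i\mathbb E_\nu e_i^2\le n\Lambda$. Hence

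$$\mathbb Ev_\pi^2\le\Big[\frac{\Lambda^2}{(1-\theta)n}+\Lambda\exp\Big(-\frac{\theta^2n}{8\Lambda}\Big)\Big]M. \tag{13}$$

With $\theta=2/3$, the bracket is at most $21\Lambda^2/n$. Together with the bound $\Lambda M$, this gives $\mathbb Ev_\pi^2\le22\Lambda^2M/(n+\Lambda)$. Since $\Lambda/n\le2\Lambda^2/(n+\Lambda)$, inequalities (11) and (12) prove the first claim.

For the second claim, fix $\theta$ and pass to the stated limit. Both the exponential term in (13) and $1+\Lambda/n$ are $o(\Lambda^2/n)$, and the coefficient in (11) tends to one. Finally, let $\theta\to0$. ∎

### A.5 Proof of Theorem 3

**Lower bound.** We may assume $\kappa>1$. Let $e\le\Lambda$, put $\kappa_x=\|e_x\|^2$, and let $E=\{x:\kappa_x\ge\kappa-\delta\}$ for small $\delta>0$. Take $v(x,t)=\varepsilon e_x(t)\mathbf 1_E(x)$.

Since $M_x(e_x)=\kappa_x(\kappa_x-1)$, we have $\mathbb EM_X(v)\ge(\kappa-\delta-1)\mathbb E\|v\|^2$. For $b>n-1$, $N\ge2$ and small $\varepsilon$, Lemma 2(ii) and (4) give

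$$c(\kappa-\delta-1)\,\mathbb E\|v\|^2\le\Delta(v)\le\frac1b\sum_i\Delta(bv^{(i)})\le A'cb\Big(1+\frac\Lambda{\sqrt N}\Big)^2\mathbb E\|v\|^2 .$$

Cancel $c\,\mathbb E\|v\|^2$. Then let $N\to\infty$, $b\downarrow n-1$, $\delta\downarrow0$ and $A'\downarrow A_\eta$.

**Upper bound.** Fix $x$ and let $\tau=\sqrt{\kappa_x}$. Define the density

$$r=\frac{e\max(e,\tau)}{D},\qquad D=\int e\max(e,\tau)\le\tau^2+\tau .$$

Then $e^2/r=Dw$, where $w=\min(1,e/\tau)$ satisfies $\int w\le1/\tau$.

Let $\mathbb E_r$ denote expectation over independent points, with $t_1,\dots,t_{n-1}$ of density $r$ and $t_n$ uniform. Consider the linear form

$$L_S(v)=\frac1{n-1}\sum_{j<n}\frac{e(t_j)}{r(t_j)}\big(v(t_j)-v(t_n)\big)=\sum_{j=1}^nc_j(S)\,v(t_j).$$

It vanishes on constants, and its mean given $t_n$ is $\bar v-v(t_n)$. The conditional variance formula gives

$$M(v)\le\mathbb E_rL_S(v)^2\le M(v)+\frac D{n-1}\iint w(s)\big(v(s)-v(t)\big)^2\,ds\,dt .$$

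Centre $v$ so that $\int v=0$. The double integral equals $\int wv^2+\|v\|^2\int w$, which is at most $(1+1/\tau)M(v)$. Thus

$$M(v)\le\mathbb E_rL_S(v)^2\le\Big(1+\frac{(\tau+1)^2}{n-1}\Big)M(v). \tag{14}$$

It remains to realise this form as a game. Choose $J$ uniformly, and draw the other points independently and uniformly from $[0,1]$. Then $S$ has density $Z/n$, and $\pi_j=e_j/Z$. For $a\in\mathbb R$, use the payoff

$$\ell(a,j,x,S)=\frac{n\prod_{i<n}r(t_i)}{Z}\Big(\frac{2a\,c_j(S)}{\pi_j}-a^2\Big).$$

Maximising over $a$ in (1) gives

$$\Delta(G)=\mathbb E_X\int_0^1\mathbb E_r\frac{L_S(p_{X,\cdot}(u))^2}{p_\pi(u)}\,du .$$

The denominator lies in $[1-\eta,1+\eta]$. Apply (14), (3) and Lemma 1(i). ∎

### A.6 Proof of Theorem 4

**Lower bound.** Take $H$ and $\omega\le1/\Lambda$ from the proof of Theorem 1(b). Let $G$ have $p=1+\psi/4$ on $H$ and $p=1$ elsewhere. Since $M(\mathbf 1_H)\ge1/8$, inequality (3) with $\eta=1/4$ gives

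$$\mathrm{Err}(G)\ge\frac15\cdot\frac1{48}\cdot\frac18=\frac1{1920}.$$

Split $H$ into $2n$ parts $H_i$ of equal measure, and $(0,1)$ into $2n$ equal intervals $I_i$. Let $G'$ have $p'=\frac12+n\mathbf 1_{I_i}$ on $H_i$, and $p'=1$ outside $H$. Then $\bar p'=1$. Since $p'\ge1/2$, we have $H^2(p',1)\le2-\sqrt2<1$, and so $\mathrm{Err}(G')\le1/\Lambda$.

Fix $S$. Let $I$ be the union of the $I_i$ for which $S$ meets $H_i$, and let $s=|I|\le1/2$. Consider the Markov kernel that outputs

- density $1+\psi/2$ on inputs in $I$;
- density $1-s\psi/(2(1-s))$ on other inputs.

For $t_j\notin H$, the set $I$ has probability $s$ under $p_j'$, so the output density is $1$. For $t_j\in H$, it has probability $(1+s)/2$, so the output density is $1+\psi/4$. The kernel therefore maps each $p_j'$ to $p_j$.

It follows that $\Delta(G)\le\Delta(G')$ in every $n$-point game. Hence $A_\infty\ge\Lambda/1920$.

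**Upper bound.** Put $T$ and one uniform point in random order. For $a>0$, set

$$\ell(a,1)=\frac{1-a}{\pi_1},\qquad \ell(a,2)=\frac{1-1/a}{\pi_2}.$$

Then $\phi_{x,S}=H^2(p_1,p_2)$, and

$$\Delta(G)=\mathbb E\iint e_X(s)\,H^2(p_{X,s},p_{X,t})\,ds\,dt .$$

Convexity of $H^2$ gives $\Delta\ge\mathrm{Err}$. The triangle inequality through $\bar p_X$ gives $\Delta\le2(1+\Lambda)\,\mathrm{Err}$. Lemma 1(i) completes the proof. ∎
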